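# Exact High-Order RIP Thresholds for Weighted ℓ_p-Minimization with Multiple Support Priors at Each Large Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest constant $\delta^*$ such that $\delta_{tk}<\delta^*$ guarantees the recovery of $k$-sparse signals by weighted $\ell_p$-minimization with any number of support priors. Fix the relative sizes, accuracies and weights of the priors, with some positive weight on the support, and let $t$ exceed an explicit bound, which is $4/3$ without priors. We determine $\delta^*$ exactly, with no error term, for all sufficiently large $k$ and $n/k$. This holds for $0<p<1$, and for $p=1$ when the least penalized indices off the support have weight below one and are not too numerous. For $p<1$, explicit conditions give the same formula at small $k$ and lower orders. We also find the best constant independent of $k$ in the recovery theorem of Ge, Chen, Ge and Li.

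**Key Words:** Compressed sensing, weighted $\ell_p$ minimization, support prior, restricted isometry property, exact threshold.

**AMS Subject Classifications:** 90C26, 90C30, 94A20

## 1 Introduction

A basic task in compressed sensing is to reconstruct a $k$-sparse signal $x\in\mathbb R^n$ from data $y$ with $\|y-\Phi x\|_2\le\varepsilon$, where $\Phi$ is a known matrix. Estimates of the support of $x$ can be encoded in weights $w\in[0,1]^n$. For $0<p\le1$, one then solves

$$\min_{z\in\mathbb R^n}\ \sum_{i=1}^n w_i|z_i|^p\quad\text{subject to}\quad\|\Phi z-y\|_2\le\varepsilon.\tag{1.1}$$

Recovery conditions in terms of the restricted isometry constant $\delta_{tk}$ were obtained for $p=1$ in [2, 4, 9]. For $0<p\le1$ and one prior, Ge, Chen and Ng treated $d<t\le2d$ in [5], $t<4d/3$ in [6], and all $t>d$ in [7]. Here $d\ge1$ depends on the prior. Ge, Chen, Ge and Li [8] extended [5] to several priors. These results build on the unweighted bounds of [1, 13, 14], whose sharpness is established by letting $k$ grow.

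This paper asks for the exact threshold at a given $k$. Davies and Gribonval [3] obtained counterexamples for unweighted $\ell_p$-minimization from scaled projections with a one-dimensional kernel. Such matrices always give an upper bound for the threshold; see also [10]. We prove that this upper bound is the threshold of (1.1) in two situations:

- for $p<1$, under explicit conditions on the weights and the order (Theorem 3.1);
- for $p\le1$, high orders, and large $k$ and $n/k$, with an extra condition on the priors if $p=1$ (Theorem 3.2).

Section 2 recalls the theorem of [8]. Section 3 states our results in the noiseless and noisy settings, and Section 4 contains the proofs.

## 2 Known RIP bounds with non-uniform weights

**Definition 2.1.** The restricted isometry constant $\delta_s=\delta_s(\Phi)$ is the least $\delta\ge0$ such that
$$(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2$$
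for all $s$-sparse $v$. We write $\delta_{tk}$ for $\delta_{\lceil tk\rceil}$.

Let $T$ be the support of $x$, with $|T|=k$. The priors are disjoint sets $\widetilde T_1,\dots,\widetilde T_L$ with $|\widetilde T_j|=\rho_jk$ and $|\widetilde T_j\cap T|=\alpha_j\rho_jk$. The weight is $\omega_j$ on $\widetilde T_j$ and $1$ elsewhere, where $1=\omega_0\ge\omega_1\ge\dots\ge\omega_L\ge0$. We call $(\rho_j,\alpha_j,\omega_j)_{j\le L}$ the *profile*. Put
$$d_i=1+\sum_{j\ge i}(1-2\alpha_j)\rho_j=\frac1k\Big|T\,\triangle\bigcup_{j\ge i}\widetilde T_j\Big|.$$
If all weights equal $1$, let $d=1$. Otherwise let $d$ be the largest of $1$, $d_1$ and those $d_i$ with $\omega_{i-1}>\omega_i$.

**Theorem 2.1** ([8, Theorem 3.1]). *Let $0<p\le1$, $d<t\le2d$ and*
$$\Theta=\frac1{t-d}\Big(\omega_L+\sum_{i=1}^L(\omega_{i-1}-\omega_i)d_i^{1-p/2}\Big)^{2/(2-p)}.$$
*Then (1.1) with $\varepsilon=0$ recovers $x$ if $\delta_{tk}<\delta(t,p,\Theta)$. Here $\delta(t,p,0)=1$,*
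$$\delta(t,p,\Theta)=\begin{cases}\big(\sqrt{p^2+(2-p)^2\Theta}-1+p\big)^{-1},&\Theta\ge\frac{2+p}{2-p},\\[2pt] z_0/\big((2-p)\Theta-z_0\big),&0<\Theta<\frac{2+p}{2-p},\end{cases}$$
*and $z_0>0$ solves $pz^{2/p}+2z=(2-p)\Theta$.*

**Definition 2.2.** Given $n,s,p,w$ and $T$, the *threshold* $\delta^*$ is the largest $\delta\in[0,1]$ with the following property. Whenever $\delta_s(\Phi)<\delta$, every $x$ supported in $T$ is the unique solution of (1.1) with $y=\Phi x$ and $\varepsilon=0$.

## 3 Exact RIP thresholds with non-uniform weights

Let $1\le k<n$ and $2\le s\le n$ be integers. For an integer $m\in[0,n-k]$, let $B(m)$ be the sum of the $m$ smallest weights off $T$. Extend $B$ to real $m$ by linear interpolation. Define

$$P(m)=\min\Big\{\sum_{i\in T}(f_i^2-1):\ f_i\ge1,\ \sum_{i\in T}w_if_i^p\ge B(m)\Big\},\tag{3.1}$$

with $\min\emptyset=\infty$. The minimizer is given explicitly in Lemma 4.4. Put
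$$D(u,\mu)=\frac{s+u}{s+u+2(k+\mu-s)_+},\qquad D(\infty,\mu)=1,\qquad \langle m\rangle_\gamma=\lfloor m\rfloor+(m-\lfloor m\rfloor)^\gamma,$$
and, for $\gamma\ge1$,
$$\Delta_\gamma=\min_{m\in[0,n-k]}D\big(P(m),\langle m\rangle_\gamma\big),\qquad \Delta_\infty=\min_{m\in\{0,\dots,n-k\}}D\big(P(m),m\big).$$
These numbers are nondecreasing in $\gamma$. We also use the following parameters.

- $w(T)=\sum_{i\in T}w_i$ and $\kappa=w(T)+\sum_{i\notin T}(1-w_i)$.
- $w_*=\max_{i\in T}w_i$ and $\sigma=w_*\,|\{i\in T:w_i=w_*\}|$.
- $m_0$ is the largest $m\in[0,n-k]$ with $B(m)\le w(T)$. Thus $P(m)=0$ exactly when $m\le m_0$.
- $R=\sigma+B(\max\{\lfloor m_0\rfloor,s-k\})-B(m_0)$. Thus $R\ge\sigma-1$.

We show in Section 4 that $m_0\le\kappa\le dk$.

**Theorem 3.1.** *Let $0<p\le1$ and $w\in[0,1]^n$. Assume*
$$s\big(\lceil s/2\rceil+1\big)\ge2(k+\kappa),\tag{3.2}$$
*which holds in particular if $s>dk$.*

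*(a) We have $\Delta_{1/p}\le\delta^*\le\Delta_{2/p}$. If $\Delta_{2/p}<1$, recovery fails for some matrix with $\delta_s\le\Delta_{2/p}$ and some signal with support $T$.*

*(b) Suppose that $(1-p)R\ge1$, and that $m_0$ is an integer or $s\ge k+m_0$. Then $\delta^*=\Delta_{2/p}=\Delta_\infty$.*

The next theorem removes the condition on $m_0$ at high orders and includes $p=1$. For a fixed profile, $m_0/k$ is constant once $n/k$ is large.

**Theorem 3.2.** *Fix $0<p\le1$, a profile with $w_*>0$, and*
$$t>\frac{2(1+m_0/k)}{2+w_*}.\tag{3.3}$$
*If $p=1$, assume also that the smallest weight off $T$ is less than $1$ and is carried by at most $\max\{m_0,(t-1)k\}$ indices off $T$. Then there is $k_0$ such that, for $k\ge k_0$, $n\ge k_0k$ and $s=\lceil tk\rceil$,*
$$\delta^*=\Delta_{2/p}=\min\big\{\Delta_\infty,\ D(0,\langle m_0\rangle_{2/p})\big\}.\tag{3.4}$$

If the priors miss part of $T$, then $w_*=1$, and (3.3) holds for every $t>2(1+d)/3$.

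For a bound independent of $k$, extend $B$ to $[0,\infty)$ with slope $1$ and set
$$\bar\delta=\inf_{m\ge0,\ P(m)<\infty}\ \frac{tk+P(m)}{tk+P(m)+2(k+m-tk)_+}.\tag{3.5}$$

**Corollary 3.1.** *Let $0<p\le1$ and $t>d$. The number $\bar\delta$ depends only on $t$, $p$ and the profile. The condition $\delta_{tk}<\bar\delta$ guarantees exact recovery for all $k$ and $n$, and no larger constant does so. In particular, $\bar\delta\ge\delta(t,p,\Theta)$ for $d<t\le2d$.*

**Remark 3.1.** Let $p=1/2$, $k=8$, $s=16$ and $n\ge19$. Take two priors of size $4$ and accuracy $1/2$, with weights $1/4$ and $0$. Theorem 2.1 gives the bound $0.857\ldots$. Here $m_0=8$ and $R=4$, and Theorem 3.1(b) gives $\delta^*=129/145=0.889\ldots$, attained at $m=10$.

For $p=1$, $t=2$ and one prior with $(\rho,\alpha,\omega)=(1,\frac12,0)$, we get $\bar\delta=\min_{z\ge1}(3+z^2)/(1+z)^2=3/4$. The bound of [2, 8] is $1/\sqrt2$. So the sharpness assertion of [2, Theorem 3.2] does not hold for every prescribed prior.

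**Remark 3.2.** The second term in (3.4) is needed. Take $p=1/2$, $t=7/5$, one prior with $(\rho,\alpha,\omega)=(\frac1{10},1,\frac14)$, and large $k\equiv10\pmod{40}$. Then $m_0=37k/40$ has fractional part $1/4$, and $P(m)\ge4(m-m_0)$. This gives $\delta^*=D(0,\lfloor m_0\rfloor+4^{-4})<\Delta_\infty$.

**Remark 3.3.** The equality $\delta^*=\Delta_{2/p}$ requires some hypothesis. For $p=k=1$, $s=2$, $n=4$ and $w\equiv1$, we have $\Delta_2=5/7$. However, recovery fails for $\Phi=\sqrt{3/2}\,[\frac13\mathbf 1,\ I_3]$, which has $\delta_2=1/\sqrt2<5/7$. We do not determine $\delta^*$ in general outside the ranges of Theorems 3.1(b) and 3.2.

The same threshold governs stable recovery.

**Theorem 3.3.** *Let $x$ be supported in $T$, let $\|y-\Phi x\|_2\le\varepsilon$, and suppose $\delta_s<\delta^*$. Then every minimizer $\hat x$ of (1.1) satisfies*
$$\|\hat x-x\|_2\le\frac{2\varepsilon}{\sqrt{1+\delta^*}-\sqrt{1+\delta_s}}.$$

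## 4 Proofs of the main results

### 4.1 Sparse representation and technical lemmas

Let $x$ be supported in $T$. If the objective of (1.1) at $x+h$ is at most its value at $x$, then subadditivity of $|\cdot|^p$ gives
$$\sum_{i\notin T}w_i|h_i|^p\le\sum_{i\in T}w_i|h_i|^p.\tag{4.1}$$
Conversely, if $0\ne h\in\ker\Phi$ satisfies (4.1), then $h_T$ is not uniquely recovered, because $-h_{T^c}$ gives the same data. This is the usual null space criterion.

In Lemmas 4.1–4.3 we assume $\delta_s(\Phi)<\delta\le1$ and write
$$a=\frac{2\delta}{1+\delta},\qquad Q(u,v)=\langle u,v\rangle-\frac{\langle\Phi u,\Phi v\rangle}{1+\delta},\qquad Q(v)=Q(v,v).$$
Then $0\le Q(v)<a\|v\|_2^2$ for nonzero $s$-sparse $v$, and $Q(h,v)=\langle h,v\rangle$ for $h\in\ker\Phi$. So for such $h$ and any nonzero $s$-sparse random vector $X$ with finitely many values,
$$2\langle\mathbb EX,h\rangle-\mathbb E\|X\|_2^2-a\|h\|_2^2<-a^{-1}\,\mathbb EQ(X-ah).\tag{4.2}$$

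A vector in $[0,1]^n$ with integer sum $q$ is the mean of a random $0/1$ vector with exactly $q$ ones. This is a form of the sparse representation of a polytope in [1, 11]. Case (A) below is the argument of Cai and Zhang [1] in probabilistic notation. Case (B) is what lets us avoid any rounding loss.

**Lemma 4.1.** *Let $1\le q\le s$ be an integer and $g\in[0,1]^n$. Assume one of the following.*

*(A) $a\|g\|_1=2q$.*

*(B) Some entry of $g$ equals $1$, and $\pi:=q-a(\|g\|_1-1)/2$ lies in $(a/2,1)$. Moreover, $\pi\le a$ if $q=1$, while for $q\ge2$,*
$$a(q^2-\pi)\ge2\pi(q-\pi).\tag{4.3}$$

*Then there is a random $0/1$ vector $\xi$ with exactly $q$ ones, all in $\operatorname{supp}g$, such that*
$$2\langle\mathbb E\xi,g\rangle-a\|g\|_2^2=2q-a\|g\|_1\quad\text{and}\quad\mathbb EQ(G+\xi-ag)\ge0$$
*for every $(s-q)$-sparse $G$.*

*Proof.* In case (A), take $\mathbb E\xi=ag/2$. The vectors $G+\xi-ag$ and $G-\xi$ have the same mean and opposite deviations from it. Hence they have the same value of $\mathbb EQ$, and $G-\xi$ is $s$-sparse.

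In case (B), write $g=e+g'$, where $e$ is the coordinate vector of the unit entry. Put $\bar u=g'/\|g'\|_1$, so that $ag'=2(q-\pi)\bar u$. The entries of $q\bar u$ are at most $1$. This is clear for $q=1$, and follows from $qa\le2(q-\pi)$ for $q\ge2$.

Choose a random $0/1$ vector $\zeta$ with $q$ ones and mean $q\bar u$, and a uniformly random index $l$ in its support. Independently, set $\xi=\zeta-e_l+e$ with probability $\pi$, and $\xi=\zeta$ otherwise. Then $\mathbb E\xi=\pi e+ag'/2$, which gives the stated identity.

Put $u=\zeta/q$ and $\eta=u-e_l$. Then $\mathbb E[\eta\mid\zeta]=0$, $Q(\eta)\ge0$ and $\zeta-e_l=(q-1)u+\eta$. Define
$$Z_1=G+(1-a)e-(q+1-2\pi)u,\qquad Z_0=G-ae-(q-2\pi)u.$$
Their means are the means of $G+\xi-ag$ on the two branches. Also,
$$S:=\pi(q-1)^2+(1-\pi)q^2=\pi(q+1-2\pi)^2+(1-\pi)(q-2\pi)^2.$$
So the terms in $\mathbb EQ(u-\bar u)$ agree, and
$$\mathbb EQ(G+\xi-ag)=\mathbb E\big[\pi Q(Z_1)+(1-\pi)Q(Z_0)\big]+\pi\,\mathbb EQ(\eta).\tag{4.4}$$

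Let $c=2\pi-a>0$. If $q=1$, then $c<1$, and expansion shows that the bracket in (4.4) equals
$$\frac{a-\pi}{1-c}Q\big(G-(1-c)e\big)+\frac{1-\pi}{1-c}Q\big(G-(1-c)u\big)+(1-\pi)c\,Q(e-u).$$
The coefficients are nonnegative and the three vectors are $s$-sparse, so we are done.

Let $q\ge2$, and put $\beta=\pi(1-a)^2+(1-\pi)a^2=\pi-ac>0$. The bracket equals $\beta^{-1}[Q(Y_1)+\pi(1-\pi)Q(Y_0)]$, where
$$Y_0=aZ_1+(1-a)Z_0=G-(q-c)u,$$
$$Y_1=\pi(1-a)Z_1-(1-\pi)aZ_0=(\pi-a)G+\beta e-\mu u$$
for a scalar $\mu$. The same quadratic identity, applied to the coefficients of $u$, gives $\mu^2+\pi(1-\pi)(q-c)^2=\beta S$.

Both $Y_0$ and $Y_1-\mu\eta/(q-1)$ are $s$-sparse. Hence (4.4) is at least
$$\Big(\pi-\frac{\mu^2}{\beta(q-1)^2}\Big)\mathbb EQ(\eta).$$
This is nonnegative by (4.3), because
$$\beta\pi(q-1)^2-\mu^2=(1-\pi)\big[\pi(q-c)^2-\beta q^2\big]=(1-\pi)c\big[a(q^2-\pi)-2\pi(q-\pi)\big].\qquad\square$$

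For $q\ge2$, condition (4.3) holds whenever $a(q+1)\ge2$. Indeed, the difference of its two sides decreases in $\pi\in[0,1]$ and equals $(q-1)(a(q+1)-2)$ at $\pi=1$.

Suppose $h=H+g\in\ker\Phi$, where $H$ is $(s-q)$-sparse, the two supports are disjoint, and Lemma 4.1 applies to $g$. Taking $X=H+\xi$ in (4.2) gives
$$(1-a)\|H\|_2^2+q-a\|g\|_1<0.\tag{4.5}$$

We now choose the splitting. Let $h_1\ge h_2\ge\dots\ge0$ have more than $s'\ge1$ nonzero entries, and put $S_r=\sum_{i>r}h_i$. Let $r\ge0$ be least with
$$r+1+\frac{aS_{r+1}}{2h_{r+1}}>s'.$$
Then $q=s'-r\ge1$. We call $\tau=\max\{h_{r+1},aS_r/(2q)\}$ the *level of order $s'$* of $h$. If $r\ge1$, minimality gives $\tau\le h_r$.

Write $h/\tau=H+g$, where $H$ consists of the first $r$ entries. Either $a\|g\|_1=2q$, or $g_{r+1}=1$ and $a/2<\pi<1$. In both cases $a\|g\|_1\le2q$ and
$$\Big(1-\frac a2\Big)\#\{h_i>\tau\}\ \le\ s'-\frac a2\sum_i\min\Big\{\frac{h_i}\tau,1\Big\}\ \le\ \Big(1-\frac a2\Big)\#\{h_i\ge\tau\}.\tag{4.6}$$
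With $\psi(z)=(1-a)(z^2-1)_+-a\min\{z,1\}$, we also have
$$(1-a)\|H\|_2^2+q-a\|g\|_1=s'+\sum_i\psi(h_i/\tau).\tag{4.7}$$
The level of a general vector is that of its sorted magnitudes. Permuting the columns of $\Phi$ and changing their signs preserves $\delta_s$. So in the next two proofs we take $h$ nonnegative and sorted.

**Lemma 4.2.** *Suppose $s=2$ or $\delta\lceil s/2\rceil\ge1$. If $0\ne h\in\ker\Phi$ and $\tau_0$ is its level of order $s$, then*
$$s+\sum_i\psi(|h_i|/\tau_0)<0.$$

*Proof.* The level exists because $\delta_s<1$. Scale so that $\tau_0=1$. By (4.7), we must prove (4.5). This is immediate in case (A). Otherwise $g=e+g'$ with $a\|g'\|_1=2(q-\pi)$ and $a/2<\pi<1$. There are four cases.

(I) Let $q=1$, and put $H'=H+e$. For $i\ne l$, polarization gives $Q(e_i,e_l)\le a/2$. Since $\|H'\|_1\le\|H'\|_2^2$,
$$\|H'\|_2^2=Q(H')+Q(H',g')\le a\|H'\|_2^2+\tfrac a2\|H'\|_1\|g'\|_1\le(a+1-\pi)\|H'\|_2^2.$$
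Thus $\pi\le a$, and (B) holds.

(II) Let $q\ge2$ and $r=0$. The left side of (4.5) is $2\pi-a-q<0$.

(III) Let $q\ge2$ and $1\le r\le q$. Then $s\ge3$ and $q\ge\lceil s/2\rceil$. So $\delta q\ge1$, that is, $a(q+1)\ge2$, and (B) holds.

(IV) Let $r>q\ge2$, and put $\lambda=(q-\pi)/(q-1)>1$. Case (A) applies to $g'/\lambda$ with $q-1$ in place of $q$. So (4.5), applied to $h/\lambda$, yields
$$(1-a)(r+1)(q-1)<(q-\pi)^2.$$
Since $(r+1)(q-1)\ge q^2$, we get $aq^2>\pi(2q-\pi)$. Therefore
$$a(q^2-\pi)-2\pi(q-\pi)>\pi^2\Big(1-\frac{2q-\pi}{q^2}\Big)\ge0,$$
and (B) holds. $\square$

In Lemma 4.2, an entry of relative size $z<1$ contributes $-az$. The next lemma improves this to $-az^2$ for a bounded number of entries. The price is small if some other entries are close to the level.

**Lemma 4.3.** *Given $c_0>0$ and an integer $\nu\ge1$, there are $N,s_0,C$ with the following property. Let $s\ge s_0$, $c_0\le a\le1-c_0$ and $0\ne h\in\ker\Phi$, and let $\tau_0$ be the level of order $s$ of $h$. Let $J,E_1,\dots,E_\nu$ be disjoint index sets with $|J|=N$. Suppose each $E_l$ is a singleton or satisfies $\|h_{E_l}\|_1\le\tau_0$, and put $E=\bigcup_lE_l$. Then there is $\tau>0$ with $|\tau/\tau_0-1|\le C/s$ such that $z_i=|h_i|/\tau$ satisfies*
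$$s+\sum_{i\notin E}\psi(z_i)<a\sum_l\|z_{E_l}\|_1^2+\sum_{i\in J}|z_i^2-1|.$$

*Proof.* Take $N=\lceil(\nu+1)/c_0\rceil$ and $j=\lfloor aN\rfloor$, so that $\nu+1\le j\le N-1$. Let $I$ be the complement of $J\cup E$, and put $A(\tau)=\sum_{i\in I}\min\{h_i/\tau,1\}$. Implied constants below depend only on $c_0$ and $\nu$.

For large $s$, Lemma 4.2 applies and gives
$$A(\tau_0)\ge s/a-N-\nu\ge(1+c_0)s-O(1).$$
So $h_I$ has a level $\tau$ of order $s-j$. Compare (4.6) for $h$ at $\tau_0$ with (4.6) for $h_I$ at $\tau$. If $\tau>\tau_0$, we get $0\le A(\tau_0)-A(\tau)\le2j/a$. If $\tau<\tau_0$, we get $0\le A(\tau)-A(\tau_0)\le2(N+\nu)/a$.

At most $s$ entries of $h_I$ exceed the smaller of the two levels. The other entries contribute at least $c_0s-O(1)$ to $A$ at that level, and their contribution is inversely proportional to the level as it increases. Hence $|\tau/\tau_0-1|=O(1/s)$.

Scale so that $h=z$, and write $z_I=H+g$ with $r+q=s-j$. Since $q\ge\frac a2(A(\tau)-s)$, we have $q\ge2$ and $a(q+1)\ge2$ for large $s$. So Lemma 4.1 provides a vector $\xi$ for $g$. We use three further kinds of random vectors, independent of each other and of $\xi$.

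- $X_J$ is the restriction of $z$ to a uniformly random $j$-subset of $J$.
- $Y_J=(j-aN)u_0$, where $u_0=z_ie_i$ with $i$ uniform in $J$.
- For $1\le l\le\nu$, $u_l=\|z_{E_l}\|_1e_i$, where $i\in E_l$ has probability proportional to $z_i$. We set $u_l=0$ if $z_{E_l}=0$.

The vectors $X_J-az_J$ and $Y_J$ have the same mean. Their covariances are multiples of the covariance of $u_0$, with factors $j(N-j)/(N-1)\ge1$ and $(j-aN)^2\le1$. Moreover, $Q\ge0$ on vectors supported in $J$, since $N\le s$.

For $l\ge1$ we have $\mathbb Eu_l=z_{E_l}$. With an independent copy $u_l'$,
$$\mathbb EQ(u_l-z_{E_l})=\tfrac12\mathbb EQ(u_l-u_l')\le\|z_{E_l}\|_1^2-\|z_{E_l}\|_2^2=:V_l.$$

Put $X=H+\xi+X_J$ and $G=(1-a)H+Y_J-a\sum_{l\ge1}u_l$. Then $X$ is $s$-sparse, and $G$ has at most $r+1+\nu\le s-q$ nonzero entries. Independence and Lemma 4.1 give
$$\mathbb EQ(X-az)\ge\mathbb EQ(G+\xi-ag)-a^2\sum_lV_l\ge-a^2\sum_lV_l.$$
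By (4.2) and (4.7),
$$s+\sum_{i\in I}\psi(z_i)+\sum_{i\in J}\Big[\Big(\frac jN-a\Big)z_i^2-\frac jN\Big]<a\sum_l\|z_{E_l}\|_1^2.$$
Finally, $\psi(z_i)$ minus the bracket equals $(1-j/N)(z_i^2-1)$ if $z_i\ge1$. It equals $(j/N)(1-z_i^2)-az_i(1-z_i)$ if $z_i<1$. Both are at most $|z_i^2-1|$. $\square$

For a given $\delta\in(0,1]$, define $\Gamma(m)=s-ak+(1-a)P(m)$. Rearranging gives
$$D(P(m),\mu)\ge\delta\iff\Gamma(m)\ge a\mu.\tag{4.8}$$
For $v_i\in[0,1]$ and $\gamma\ge1$, we also have
$$\sum_iv_i^\gamma\le\Big\langle\sum_iv_i\Big\rangle_\gamma.\tag{4.9}$$
Indeed, for a fixed sum, the convex left side is largest at a vertex of the feasible polytope, and a vertex has at most one fractional coordinate.

**Lemma 4.4.** *(a) Let $w_*>0$. For $m>m_0$, the minimizer in (3.1) is $f_i=\max\{1,(\lambda w_i)^{1/(2-p)}\}$, where $\lambda>1/w_*$ is determined by $\sum_Tw_if_i^p=B(m)$. Moreover, $dP/dB=2\lambda/p$, and $P$ is convex and nondecreasing in $m$.*

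*(b) Let $w_*>0$ and $1<\gamma\le2/p$. Let $M$ be an integer with $\lfloor m_0\rfloor\le M<n-k$ and*
$$p(\gamma-1)\big(\sigma+B(M)-w(T)\big)\ge2-p\gamma.$$
*Then $P(m)$ is a concave function of $(m-M)^\gamma$ for $\max\{M,m_0\}\le m\le M+1$.*

*(c) If $1<\gamma\le2/p$ and $p(\gamma-1)R\ge2-p\gamma$, then $\Delta_\gamma=\min\{\Delta_\infty,D(0,\langle m_0\rangle_\gamma)\}$.*

*Proof.* (a) The stated $f_i$ minimizes $f^2-(2\lambda/p)w_if^p$ over $f\ge1$. This proves optimality and the formula for the derivative. Convexity follows because $\lambda$ increases with $B$, and $B$ is convex and nondecreasing.

(b) Write $m=M+\theta$ and $B(m)=B(M)+\omega\theta$, where $\omega\le1$. Put
$$W=\sum_{f_i>1}w_if_i^p=B(m)-\sum_{f_i=1}w_i\ge\sigma+B(M)-w(T)+\omega\theta.$$
Except at finitely many points, $d\log\lambda/dB=(2-p)/(pW)$. The derivative of $P$ with respect to $\theta^\gamma$ is a nonnegative constant times the continuous function $\lambda\theta^{1-\gamma}$. The logarithmic derivative of this function is
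$$\frac{(2-p)\omega}{pW}-\frac{\gamma-1}\theta.$$
It is nonpositive by the hypothesis, since $\omega\theta\le1$.

(c) Let $\delta$ be the stated minimum. Clearly $\Delta_\gamma\le\delta$. By (4.8), $\Gamma(m)-a\langle m\rangle_\gamma$ is nonnegative at the integers and at $m_0$. Suppose it is negative at some $m$. Then $m>m_0$, $m>s-k$ and $P(m)<\infty$. In particular, $w_*>0$ and $B(m_0)=w(T)$. So (b) applies with $M=\lfloor m\rfloor$. This is a contradiction, because a concave function that is nonnegative at both endpoints is nonnegative between them. $\square$

### 4.2 Proof of Theorem 3.1

We first check the claim about (3.2). Note that
$$\kappa=\int_0^1|T\,\triangle\,\{i:w_i\le u\}|\,du\le dk.$$
Since $dk$ is an integer, $s>dk$ implies $k+\kappa\le2s-2$. Also $s(\lceil s/2\rceil+1)\ge4s-4$ for every $s\ge2$. So (3.2) holds when $s>dk$.

*Upper bound.* Suppose $\delta=\Delta_{2/p}<1$ is attained at $m$, and let $f$ attain $P(m)$. Set $h=f$ on $T$. Off $T$, in order of increasing weight, give $h$ the value $1$ on $\lfloor m\rfloor$ indices, then the value $(m-\lfloor m\rfloor)^{1/p}$, and then zeros.

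This vector satisfies (4.1), and $\|h\|_2^2=k+P(m)+\langle m\rangle_{2/p}$. Any $s$ of its entries have squared sum at most
$$s+P(m)=\frac{2\delta}{1+\delta}\|h\|_2^2.$$
As in [1, 3], take $\Phi=\sqrt{1+\delta}\,(I-hh^\top/\|h\|_2^2)$. The Cauchy–Schwarz inequality gives $\delta_s(\Phi)\le\delta$, and $h_T$ is not uniquely recovered.

*Lower bound.* Let $f$ attain $P(m)$ for some $m$, and put $u=\sum_T(f_i-1)$. Then
$$m-\sum_{i\notin T}(1-w_i)\le B(m)\le w(T)+u,$$
so $u\ge m-\kappa$. Hence
$$P(m)\ge2(m-\kappa)_++(m-\kappa)_+^2/k.\tag{4.10}$$
In particular, $m_0\le\kappa$. For $s\ge3$, (3.2) and (4.10) give
$$2(k+m-s)\le(\lceil s/2\rceil-1)(s+P(m)).$$
Thus $\Delta_1\ge1/\lceil s/2\rceil$ for $s\ge3$, and Lemma 4.2 applies with $\delta=\Delta_{1/p}$ for every $s\ge2$.

Suppose $\delta_s(\Phi)<\delta$ and $0\ne h\in\ker\Phi$ satisfies (4.1). For $\tau>0$, put $z_i=|h_i|/\tau$. Put also $v_i=\min\{z_i,1\}^p$ for $i\notin T$, and $V=\sum v_i$. Call $m\in[0,n-k]$ *admissible* if
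$$B(m)\le\max\Big\{w(T),\sum_{i\notin T}w_iv_i\Big\}.$$
Every $m\in[0,V]$ is admissible. For admissible $m$, (4.1) shows that $f_i=\max\{z_i,1\}$ is feasible in (3.1). Therefore
$$\Gamma(m)\le s+\sum_{i\in T}\psi(z_i).\tag{4.11}$$
At $\tau=\tau_0$, Lemma 4.2 and (4.9) now give
$$\Gamma(V)<a\sum_{i\notin T}v_i^{1/p}\le a\langle V\rangle_{1/p}.\tag{4.12}$$
This contradicts (4.8) and proves (a).

Under the hypotheses of (b), $D(0,\langle m_0\rangle_{1/p})$ either equals $1$ or is one of the terms defining $\Delta_\infty$. So Lemma 4.4(c) gives $\Delta_{1/p}=\Delta_\infty$, and (b) follows from (a). $\square$

### 4.3 Proof of Theorem 3.2

Throughout, $k$ and $n/k$ are large, and constants do not depend on $k,n,\Phi$ or $h$. The numbers $\sigma$ and $m_0$ are fixed positive multiples of $k$. Hence Lemma 4.4(c) gives the second equality in (3.4). Since (3.2) holds, it remains to prove $\delta^*\ge\delta:=\Delta_{2/p}$.

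By (4.10), $\delta$ is bounded away from $0$. Since $P(2s)=O(k)$, it is bounded away from $1$. Thus Lemmas 4.2 and 4.3 are available. By (4.8),
$$\Gamma(m)\ge a\langle m\rangle_{2/p}\qquad(0\le m\le n-k).\tag{4.13}$$

Suppose $\delta_s(\Phi)<\delta$ and $0\ne h\in\ker\Phi$ satisfies (4.1). Label the indices off $T$ as $1,\dots,n-k$, with $w_1\le w_2\le\cdots$. After permuting the corresponding columns of $\Phi$, we may assume $|h_1|\ge|h_2|\ge\cdots$. This preserves (4.1). We keep the notation $z_i,v_i,V$ of Section 4.2, and (4.12) holds at the level $\tau_0$.

*Step 1: a slope bound.* There is a constant $\eta>0$ with the following property. If $\Gamma(m)<a(\lfloor m_0\rfloor+1)$ for some $m$, then for each fixed $\nu$ and large $k$,
$$\Gamma'\le(1-2\eta)\,a/p\quad\text{almost everywhere on }[0,m_0+\nu+1].\tag{4.14}$$
Indeed, the assumption gives $a>s/(k+m_0+1)$. By (3.3), $a$ then exceeds $2/(2+w_*)$ by a fixed amount. So $2(1-a)/w_*\le(1-3\eta)a$ for a fixed $\eta>0$.

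We have $\Gamma'=0$ below $m_0$. On the rest of the interval, Lemma 4.4(a) gives $\sigma((\lambda w_*)^{p/(2-p)}-1)\le\nu+1$. Hence $\lambda=(1+O(1/k))/w_*$, and $\Gamma'\le2(1-a)\lambda/p$ proves (4.14).

*Step 2: a refinement of (4.12).* In each of Steps 3 and 4 we choose:

- an integer $b$ comparable to $k$;
- a set $E'$ of boundedly many indices larger than $2b/3$;
- a set $E''$ of later indices with $\|h_{E''}\|_1\le\tau_0/2$.

Apply Lemma 4.3 to the singletons of $E'$, the set $E''$, and a set $J\subset[b/3,2b/3]$. At the resulting $\tau=(1+O(1/k))\tau_0$, put
$$\chi=\|z_{E''}\|_1\le\tfrac23,\qquad Z=\sum_{i\le b}(1-v_i),\qquad U=\sum_{i\notin T}(z_i^2-1)_+.$$
By monotonicity, $(z_i^2-1)_+\le3U/b$ for $i\in J\cup E'$. For $i\in J$ we also have
$$(1-z_i^2)_+\le\tfrac2p(1-v_i)\le\frac{6Z}{pb}.$$
The terms of size $O(U/k)$ are absorbed by the term $(1-a)U$ arising from $\sum\psi(z_i)$. With (4.11), we obtain, for every admissible $m$,
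$$\Gamma(m)<a\sum_{i\notin T\cup E'\cup E''}v_i^{1/p}+a\sum_{i\in E'}v_i^{2/p}+a\chi^2+\frac{CZ}k.\tag{4.15}$$

*Step 3: the case $p<1$.* Put $M=\lfloor m_0\rfloor$. For $m\le M$, we have $\Gamma(m)=\Gamma(M)\ge aM$. For $m\ge M+1$, Lemma 4.4(b) and (4.13) give $\Gamma(m)\ge a\langle m\rangle_{1/p}$. So (4.12) forces $M<V<M+1$ at the level $\tau_0$, and (4.14) holds.

Since $\Gamma(V)\ge aM$, (4.12) also gives $\sum(v_i-v_i^{1/p})<1$. Hence $\sum v_i(1-v_i)\le\max\{1,p/(1-p)\}$. The sums $\sum_{i\le M}(1-v_i)$ and $\sum_{i>M}v_i$ differ by less than $1$. The first is at most $2\sum v_i(1-v_i)$ if $v_M\ge1/2$, and otherwise the second is. So both are bounded by a constant $C_1$ depending only on $p$.

For an integer $\nu>2C_1$, it follows at the level $\tau_0$ that
$$v_{M-\nu}\ge1-C_1/\nu,\qquad\sum_{i>M+\nu}z_i\le C_1(C_1/\nu)^{1/p-1}.$$
Fix $\nu$ so large that the last bound is at most $1/2$ and
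$$v^{1/p}\le1-(1-\eta)(1-v)/p\quad\text{for }1-2C_1/\nu\le v\le1.$$

Use Step 2 with $b=M-\nu$, $E'=\{b+1,\dots,M+\nu\}$ and $E''=\{M+\nu+1,\dots,n-k\}$. At the new $\tau$ we have $v_b\ge1-2C_1/\nu$. Put
$$m'=b+\sum_{i\in E'}v_i+\chi^p\le M+\nu+1.$$
Since $\chi^p\le\sum_{E''}v_i$, we have $0\le m'-Z\le V$, so $m'-Z$ is admissible. By (4.15) and (4.9),
$$\Gamma(m'-Z)<a\langle m'\rangle_{2/p}-(1-\eta)aZ/p+CZ/k.$$
By (4.13) and (4.14),
$$\Gamma(m'-Z)\ge a\langle m'\rangle_{2/p}-(1-2\eta)aZ/p.$$
These inequalities contradict each other once $C/k\le\eta a/p$.

*Step 4: the case $p=1$.* The convex function $F(m)=\Gamma(m)-am$ is nonnegative at the integers, and it is negative somewhere by (4.12). So all its negative values occur in a single interval $(M,M+1)$, with $M$ an integer. Clearly $M\ge s-k$, and (4.10) gives $M=O(k)$.

Also $M\ge m_0$. Otherwise (4.14) would make $F$ decreasing on $[0,M+1]$, although $F(M+1)\ge0$.

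On $[M,M+1]$, the function $B$ is affine with slope at most $1$, and $d\lambda/dB\le1/(\sigma w_*)$. So $F'$ is Lipschitz there with constant $2/(\sigma w_*)$. Therefore
$$F(M+\theta)\ge-\frac{\theta(1-\theta)}{\sigma w_*}\qquad(0\le\theta\le1).\tag{4.16}$$

Fix a constant integer $\nu$ with $a\nu/(8(M+1))\ge1/(\sigma w_*)$. Let $b$ be the number of indices off $T$ with the smallest weight. By hypothesis, $b$ is a fixed positive multiple of $k$, and $b\le\max\{m_0,s-k\}\le M$. Take $E'=\{M+2-\nu,\dots,M+1\}$. Let $E''$ be the longest run of consecutive indices starting at $M+2$ with $\|h_{E''}\|_1\le\tau_0/2$; it may be empty.

Apply Step 2, and let $m$ be the largest admissible number. Then $m\ge\max\{V,m_0\}$. Inequality (4.15) gives $s-ak<am+O(1)$. Since $a$ is bounded away from $1$, we get $m\ge s-k$. Hence $m\ge b$. We claim that
$$m-V\ge(1-w_1/w_{b+1})Z.\tag{4.17}$$
This is clear if $m=n-k$. Otherwise $B(m)\ge\sum w_iv_i$. With $\omega=w_{\lfloor m\rfloor+1}\ge w_{b+1}$,
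$$B(m)-\omega V\ge\sum_{i\notin T}(w_i-\omega)v_i\ge B(m)-\omega m+(\omega-w_1)Z,$$
which proves (4.17).

For large $k$, (4.17) gives $CZ/k\le\frac23a(m-V)$. Also $\chi(1-\chi)\ge\chi/3$. So (4.15) yields
$$F(m)<-aK,\qquad K=\frac{m-V}3+\sum_{i\in E'}v_i(1-v_i)+\frac\chi3\ge0.\tag{4.18}$$
In particular, $m=M+\theta$ with $0<\theta<1$.

Suppose $v_{M+1}\ge1/8$. The numbers $1-v_i$ for $i\le M+1$ are nondecreasing, and their sum is at least $M+1-V\ge1-\theta$. Hence $K\ge\nu(1-\theta)/(8(M+1))$. By the choice of $\nu$, (4.18) contradicts (4.16).

Suppose $v_{M+1}<1/8$. If $E''$ contains every index after $M+1$, then $v_{M+1}+\chi\ge V-M$, so $K\ge\theta/3$. Otherwise maximality of $E''$ gives $\chi\ge\tau_0/(2\tau)-1/8\ge1/4$. In both cases $K\ge\theta/12$. Since $\sigma$ is proportional to $k$, (4.18) again contradicts (4.16) for large $k$. $\square$

### 4.4 Proof of Corollary 3.1

Multiply $k$ by $\ell$ and keep the profile. The new functions satisfy $B_\ell(\ell m)=\ell B(m)$ and $P_\ell(\ell m)=\ell P(m)$. The second identity follows from Lemma 4.4(a), and is immediate if $w_*=0$. So $\bar\delta$ does not depend on $k$.

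Let $s=\lceil tk\rceil$. If $s>n$, then $\delta_s<1$ makes $\Phi$ injective. Otherwise $s>dk$, and Theorem 3.1 gives $\delta^*\ge\Delta_1\ge\bar\delta$.

Conversely, fix $m$ with $P(m)<\infty$. At sparsity $\ell k$ and for large $n$, Theorem 3.1 bounds the threshold by $D(\ell P(m),\lfloor\ell m\rfloor)$, where $D$ is formed with $\ell k$ and $\lceil t\ell k\rceil$. As $\ell\to\infty$, this tends to the quotient in (3.5). So no constant larger than $\bar\delta$ works for all $k$ and $n$. The last assertion follows from Theorem 2.1. $\square$

### 4.5 Proof of Theorem 3.3

Assume $h=\hat x-x\ne0$. It satisfies (4.1) and $\|\Phi h\|_2\le2\varepsilon$. The matrix $\Phi'=\Phi-\Phi hh^\top/\|h\|_2^2$ annihilates $h$, so $\delta_s(\Phi')\ge\delta^*$. Concavity of the square root gives
$$\sqrt{1-\delta_s}-\sqrt{1-\delta^*}\ge\sqrt{1+\delta^*}-\sqrt{1+\delta_s}.$$
So a perturbation of operator norm less than the right side keeps the restricted isometry constant below $\delta^*$. Therefore
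$$\sqrt{1+\delta^*}-\sqrt{1+\delta_s}\le\|\Phi-\Phi'\|=\frac{\|\Phi h\|_2}{\|h\|_2}\le\frac{2\varepsilon}{\|h\|_2}.\qquad\square$$
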